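# When Can Pairwise Confounders Replace a Shared One? Sharp Noise Thresholds for ADMG Magnification

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic directed mixed graph (ADMG) records which pairs of variables are confounded, but not whether one hidden cause acts on many of them. Neural ADMG learning resolves this ambiguity by giving each bidirected edge its own latent variable. In this work, we ask how much additive noise makes that choice harmless. For one hidden cause of $D$ variables, covariances suggest a noise scale $\sigma$ of order $\sqrt D$. We show that the correct order is $D$. We first prove cumulant inequalities of every order for pairwise confounding with arbitrary non-linear mechanisms. Every bounded, non-constant shared confounder violates them unless $\sigma=\Omega(D)$. We then give a matching construction that reproduces any bounded confounder exactly when the noise has a Lipschitz log-density. For Gaussian noise with $\sigma=D^\alpha$, we determine the exponent of the distance to the nearest pairwise model, apart from isolated values of $\alpha$. It jumps infinitely often between $\alpha=1/2$ and $\alpha=1$, after which the distance is smaller than every power of $D$.

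## 1 Introduction

Hidden causes often affect many measurements at once. A batch effect, for example, may shift every gene in an assay. An ADMG represents such a cause by a clique of bidirected edges. The same clique arises when each pair of variables has a separate hidden cause, so a generative model built on the graph must choose between the two explanations.

Ashman et al. (2023) choose the second: each latent variable in their non-linear additive noise model has exactly two children. This loses no conditional independences (Pearl & Verma, 1992). Their Appendix E separates one three-way confounder from three pairwise ones in the linear non-Gaussian case, and they report that they could not derive such a constraint in the non-linear case. Results on general latent variable models show that pairwise causes cannot imitate a *strong* shared cause (Fritz, 2012; Steudel & Ay, 2015). An additive noise model, however, always blurs its confounders. *How much noise is needed before pairwise latent variables can replace a shared one?*

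In this work, we answer this question as a function of the number $D$ of confounded variables. Our contributions are:

1. **Cumulant constraints on pairwise confounding (Section 4).** Standardized cumulants of order $k$ are typically $O(D^{1-k})$ in every pairwise model. Hence replacing a bounded shared confounder requires noise of scale $\Omega(D)$. The covariance constraint gives only $\Omega(\sqrt D)$.

2. **An exact construction at the same scale (Section 5.1).** For noise with a Lipschitz log-density, scale $O(D)$ suffices to replace any bounded confounder without changing any observational or interventional distribution.

3. **The approximation error under Gaussian noise (Section 5.2).** We give matching upper and lower exponents for the distance to the pairwise class. They are set by the first cumulant that pairwise latent variables cannot supply.

## 2 Related Work

**Causal discovery with ADMGs.** Bhattacharya et al. (2021), Maeda & Shimizu (2021), Ashman et al. (2023) and Pham et al. (2026) study the recovery of directed edges and confounded pairs. We keep the ADMG fixed and compare latent structures behind it. Evans (2016) shows that these structures can define different models. For discrete variables, Evans (2018) shows that the models have the same dimension and differ only by inequalities.

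**Constraints on latent structure.** Known tools include entropic inequalities (Steudel & Ay, 2015), Finner's inequality (Finner, 1992; Gavinsky et al., 2015; Renou et al., 2019) and the asymptotically complete inflation hierarchy (Wolfe et al., 2019; Navascués & Wolfe, 2020). The closest work is the covariance decomposition of Kela et al. (2020), which implies the case $k=2$ of our inequality. We know of no earlier explicit constraint that detects a shared cause beyond noise of order $\sqrt D$. On the constructive side, Kela et al. realize prescribed covariance matrices, and da Silva & Parisio (2023) give exact pairwise models for three noisy copies of a bit.

**Cumulant bounds.** Expanding cumulants over connected graphs is classical, and tree bounds are known for sparse dependency graphs (Féray et al., 2016). In our setting every pair of variables may be dependent, so the dependency graph is complete.

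## 3 Background

### 3.1 Additive Noise Models with Latent Confounders

We consider acyclic structural causal models (SCMs)

$$x_i=f_i(x_{\mathrm{pa}(i)})+n_i,\qquad n_i=w_i+\sigma\epsilon_i,\qquad i\in[D],\quad D\ge2.$$

The vector $w$ is a function of the latent variables. The $\epsilon_i$ are independent of each other and of $w$. We call $n$ the *residual vector*. The *shared model* is the case $w=(u,\dots,u)$, where the law of $u$ does not depend on $D$.

Two such SCMs have the same observational and interventional distributions exactly when, after shifting constants, they have the same $f$ and the same law of $n$. Indeed, intervening on all variables but $x_i$ determines $f_i$ up to a constant, and then $n=x-f(x)$. The converse is immediate. It therefore suffices to study $n$.

### 3.2 Pairwise Magnification

Magnifying an ADMG adds one latent parent for each bidirected edge. On a clique this gives the following class.

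**Definition 1 (Pairwise law).** A random vector is *pairwise* if it has the law of

$$\big(g_i((u_{ij})_{j\ne i},e_i)\big)_{i\in[D]},$$

where the $g_i$ are measurable and the variables $u_{ij}=u_{ji}$ and $e_i$ are independent. We write $\mathcal P_D$ for the set of these laws.

All spaces are standard Borel, so the latent variables can be taken to be scalar Gaussians. The class is closed under coordinatewise maps and marginalization. Our lower bounds therefore cover every neural architecture, and any subset of a larger model. Our constructions use unrestricted $g_i$.

We write $\kappa(y_S)$ for the joint cumulant of $(y_i)_{i\in S}$, and $\kappa_k(u)$ for the $k$-th cumulant of $u$. Total variation and Hellinger distance satisfy $d_{TV}\le d_H$, where $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 4 Establishing Constraints on Pairwise Confounding

Each variable must divide its variance among the sets of latent variables that it reads. The next lemma turns this into bounds on moments and cumulants. For a graph $\Gamma$, let $\Gamma(i)$ be the set of neighbours of $i$.

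**Lemma 1 (Graph expansion).** *Let $y$ be pairwise with finite variances. There are numbers $a_{i,N}\ge0$, indexed by non-empty $N\subseteq[D]\setminus\{i\}$ and determined by $g_i$, with $\sum_Na_{i,N}^2\le\operatorname{Var}y_i$, such that for $|S|\ge2$*

$$\Big|\mathbb E\prod_{i\in S}(y_i-\mathbb Ey_i)\Big|\le\sum_\Gamma\prod_{i\in S}a_{i,\Gamma(i)},\qquad|\kappa(y_S)|\le\sum_{\Gamma\text{ connected}}\prod_{i\in S}a_{i,\Gamma(i)}.$$

*Both sums run over graphs on $S$ without isolated vertices.*

A connected graph on $k$ vertices has at least $k-1$ edges, and on a random set $S$ each edge costs a factor of about $k/D$. This gives our main constraint.

**Proposition 1 (Cumulant constraints).** *Let $y$ be pairwise with all variances at most one. For every $2\le k\le D$,*

$$\binom Dk^{-1}\sum_{|S|=k}|\kappa(y_S)|^{2/k}\le\Big(\frac{k-1}{D-1}\Big)^{2-2/k}.$$

For $k=D$, the joint cumulant is at most the product of the standard deviations. Equality holds for $y_i=u_{i-1,i}u_{i,i+1}$, with independent random signs on a cycle of length $D\ge3$. The cumulants of a bounded shared confounder instead grow factorially, which leads to the following result.

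**Proposition 2 (Noise of order $D$ is necessary).** *Consider the shared model with $\operatorname{Var}\epsilon_i=1$, and suppose that $n$ is pairwise.*

*(i) If $u$ is bounded and non-constant, then $z\mapsto\mathbb Ee^{zu}$ has complex zeros. With $R$ their smallest modulus,*

$$\sigma\ge(1-o(1))\frac D{eR}\qquad\text{as }D\to\infty.$$

*(ii) If $u$ is non-Gaussian and has moments of all orders, then $\sigma\ge D^{1-o(1)}$.*

The proofs are in Appendices A and B.

## 5 Replacing a Shared Confounder

We now show that these constraints locate the threshold correctly. The constructions need only bounded latent effects.

**Assumption 1 (Bounded confounding).** The vector $w$ has an arbitrary law on $[-1,1]^D$.

This allows any number of hidden causes and any bounded non-linear dependence on them.

### 5.1 Exact Replacement

**Lemma 2 (Pairwise simulation).** *Let $n_1,\dots,n_D$ be conditionally independent given a random element $u$, with conditional densities $k_i(\cdot\mid u)$ relative to probability measures $\pi_i$. If $|k_i-1|\le1/(18D)$ everywhere, then $n$ is pairwise.*

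The proof, in Appendix C, writes the target law as a telescoping sum. In its $i$-th term, node $i$ reweights its own edges so that all later nodes respond to the same value of $u$. A signed correction cancels every term in which two nodes do this. The correction is small enough that each node still samples from a probability distribution.

**Proposition 3 (Noise of order $D$ is sufficient).** *Under Assumption 1, let each $\epsilon_i$ have an $L$-Lipschitz log-density. If $\sigma\ge19LD$, then $n$ is pairwise.*

Propositions 2 and 3 give the threshold $\Theta(D)$ for every bounded, non-constant shared confounder under Laplace, logistic or finite-variance Student noise. The replacement uses only bidirected edges already present in the clique, so a bow-free ADMG stays bow-free.

To keep an explicit additive noise term in the new model, split the noise into two independent parts and apply Proposition 3 to the first. For example, a standard logistic variable has the law of half a standard logistic variable plus an independent variable with characteristic function $1/\cosh(\pi t/2)$. In that case $\sigma\ge38D$ suffices.

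### 5.2 Approximation Error Under Gaussian Noise

The Gaussian log-density is not Lipschitz. For this noise we measure how well the best pairwise model fits.

**Proposition 4 (Distance to the pairwise class).** *Under Assumption 1, let $P$ be the law of $n$ with standard Gaussian $\epsilon_i$ and $\sigma=D^\alpha$. Fix $\alpha$ and an integer $k$.*

*(i) Let $2\le J<k$ and $\alpha>1-1/J$. Suppose that all joint cumulants of $w$ of orders strictly between $J$ and $k$ vanish, including those with repeated indices. Then some $Q\in\mathcal P_D$ satisfies*

$$d_H(P,Q)\le C_{J,k,\alpha}\,(D/\sigma^2)^{k/2}.$$

*The model for $Q$ retains independent additive Gaussian noise of variance $\sigma^2/3$.*

*(ii) Let $1/2<\alpha<1-1/k$. Suppose that, for a fixed $c_0>0$, at least a fraction $c_0$ of the $k$-sets $S$ have $|\kappa(w_S)|\ge c_0$. Then*

$$\inf_{Q\in\mathcal P_D}d_{TV}(P,Q)\ge D^{-o(1)}(D/\sigma^2)^{k/2}.$$

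The proofs are in Appendices D and E.

**Corollary 1 (Exponent of the approximation error).** *In the setting of Proposition 4:*

*(i) Consider the shared model with non-constant $u$. Let $1/2<\alpha<1$ with $1/(1-\alpha)\notin\mathbb Z$, and let $k$ be the least integer above $1/(1-\alpha)$ with $\kappa_k(u)\ne0$. Then, for both $d=d_{TV}$ and $d=d_H$,*

$$\inf_{Q\in\mathcal P_D}d(P,Q)=D^{-k(\alpha-1/2)+o(1)}.$$

*(ii) If $\alpha\ge1$, both distances are $O(D^{-K})$ for every $K$, uniformly in the law of $w$.*

For (i), such a $k$ exists by Appendix B, and we take $J=\lfloor1/(1-\alpha)\rfloor$. For (ii), take $J$ arbitrarily large and $k=J+1$, which makes the cumulant condition empty.

Squared Hellinger distance is subadditive over independent samples. Thus, for $\alpha\ge1$, no polynomial number of observations or interventions distinguishes the true SCM from a suitable pairwise one.

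## 6 Examples

### 6.1 A Gaussian Confounder

Let $u$ and the $\epsilon_i$ be standard Gaussian. Proposition 1 with $k=2$ requires $\sigma^2\ge D-2$. This is also sufficient, by the construction of Kela et al. (2020): with standard Gaussian $u_{ij}$, take

$$n_i=\sum_{j\ne i}u_{ij}+\sqrt{\sigma^2+2-D}\;\epsilon_i.$$

Hence the covariance matrix cannot reveal any unit-variance shared confounder once $\sigma^2\ge D-2$. By Proposition 2(ii), among confounders with moments of all orders, only Gaussian ones are replaceable at this scale.

### 6.2 A Binary Confounder

Let $u$ be a fair random sign, so $\mathbb Ee^{zu}=\cosh z$ and $R=\pi/2$. With unit-variance Laplace noise and large $D$, exact replacement is impossible for $\sigma\le0.23D$ and possible for $\sigma\ge27D$.

The odd cumulants of $u$ vanish and the even ones do not. With Gaussian noise, Proposition 4 gives the following distances, up to factors $D^{o(1)}$.

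| Noise exponent | First unmatched order | Distance to $\mathcal P_D$ |
|---|---|---|
| $1/2<\alpha<3/4$ | 4 | $D^{2-4\alpha}$ |
| $3/4<\alpha<5/6$ | 6 | $D^{3-6\alpha}$ |
| $5/6<\alpha<7/8$ | 8 | $D^{4-8\alpha}$ |

Finally, exact replacement does need a condition on the noise. If the noise is uniform on $[-\sigma,\sigma]$ with $\sigma\ge1$, it requires $\sigma\ge2^{D-2}$ (Appendix F).

## 7 Conclusion and Future Work

We showed that one latent variable per bidirected edge can replace a bounded shared confounder once the noise scale reaches order $D$, and not before. The replacement is exact for noise with a Lipschitz log-density. For Gaussian noise we proved that it is accurate beyond every polynomial order, but we have not proved that it can be made exact. The optimal constant, the transition points $\alpha=1-1/k$, and replacement by latent variables with more than two children also remain open.

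## Reproducibility Statement

The results are theoretical and use no data or numerical experiments. The appendix contains the proofs and states the published results on which they rely.

# APPENDIX

## A Proof of Lemma 1 and Proposition 1

We use the following case of Finner's (1992) inequality. Let $F_1,\dots,F_k$ be functions on a finite product of finite measure spaces, with each coordinate an argument of exactly two of them. Then

$$\int\prod_i|F_i|\le\prod_i\|F_i\|_2,$$

where each norm is taken over the arguments of $F_i$. For probability spaces, "at most two" suffices. In particular, the products below are integrable.

### A.1 Proof of Lemma 1

Centre the $y_i$. The Hoeffding (1948) decomposition gives

$$\mathbb E[y_i\mid(u_{ij})_j]=\sum_{N\ne\emptyset}y_{i,N},$$

where $y_{i,N}$ depends on $(u_{ij})_{j\in N}$ and has mean zero in each argument. The terms are orthogonal, so $a_{i,N}=\|y_{i,N}\|_2$ satisfies the variance bound.

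In $\mathbb E\prod_{i\in S}y_i$, integrate out the $e_i$ and expand. A term $\mathbb E\prod_iy_{i,N_i}$ vanishes if some latent variable occurs in only one factor. The surviving terms therefore have $N_i=\Gamma(i)$ for a graph $\Gamma$ on $S$ without isolated vertices. Call such a term $m(\Gamma)$. Finner's inequality gives $|m(\Gamma)|\le\prod_ia_{i,\Gamma(i)}$, which proves the first bound.

Distinct components of $\Gamma$ use disjoint latent variables, so $m$ is multiplicative over components. Let $c(B)$ be the sum of $m(\Gamma)$ over connected graphs on $B$, with $c(B)=0$ for singletons. Then, for every $S$,

$$\mathbb E\prod_{i\in S}y_i=\sum_{\text{partitions }\Pi\text{ of }S}\ \prod_{B\in\Pi}c(B).$$

These relations characterize cumulants, so $c(S)=\kappa(y_S)$. The second bound follows. ∎

### A.2 Proof of Proposition 1

Put $\beta=(k-1)/(D-1)\le1$, $b_{i,N}=\beta^{-|N|/2}a_{i,N}$ and $b_{i,\emptyset}=0$. The degrees of a connected graph on $S$ sum to at least $2(k-1)$. Hence

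$$|\kappa(y_S)|\le\beta^{k-1}\sum_{\text{all }\Gamma\text{ on }S}\ \prod_{i\in S}b_{i,\Gamma(i)}\le\beta^{k-1}\prod_{i\in S}\Xi_i(S)^{1/2},\qquad\Xi_i(S)=\sum_{N\subseteq S\setminus\{i\}}b_{i,N}^2.$$

The second step is Finner's inequality for counting measure on the edge indicators of $\Gamma$. By the AM–GM inequality,

$$|\kappa(y_S)|^{2/k}\le\beta^{2-2/k}\,\frac1k\sum_{i\in S}\Xi_i(S).$$

For a uniformly random $k$-set, $\Pr(N\subseteq S\mid i\in S)\le\beta^{|N|}$. Thus $\mathbb E[\Xi_i(S)\mid i\in S]\le\sum_Na_{i,N}^2\le1$. Averaging over $S$ completes the proof. ∎

## B Proof of Proposition 2

Put $s^2=\sigma^2+\operatorname{Var}u$. For $|S|=k\ge2$ we have $\kappa(n_S)=\kappa_k(u)$, so Proposition 1 gives

$$s^k\ge|\kappa_k(u)|\Big(\frac{D-1}{k-1}\Big)^{k-1},\qquad2\le k\le D.\tag{1}$$

**(i)** The function $M(z)=\mathbb Ee^{zu}$ is entire of exponential type. If it had no zeros, Hadamard's factorization would give $M(z)=e^{az}$, and $u$ would be constant.

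Let $z_1,\dots,z_m$ be its distinct zeros of modulus $R$, with multiplicities $\mu_j$, and put $\omega_j=R/z_j$. The function $M'/M-\sum_j\mu_j/(z-z_j)$ is holomorphic on a disc of radius greater than $R$. Comparing Taylor coefficients gives

$$\frac{R^k\kappa_k(u)}{(k-1)!}=-\sum_j\mu_j\omega_j^k+o(1).$$

The Vandermonde matrix $(\omega_j^r)_{0\le r<m,\,j\le m}$ is invertible, and $(\mu_j\omega_j^k)_j$ has norm at least one. So there is $c>0$ such that any $m$ consecutive large integers include a $k$ with $|\kappa_k(u)|\ge c\,(k-1)!\,R^{-k}$.

Choose such a $k\in(D-m,D]$. Since $(k-1)!\ge((k-1)/e)^{k-1}$, equation (1) yields

$$s^k\ge cR^{-k}\big((D-1)/e\big)^{k-1}.$$

Taking $k$-th roots proves the claim.

**(ii)** Marcinkiewicz's theorem states that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian, possibly degenerate (Lukacs, 1970). If only finitely many cumulants of $u$ were non-zero, its moment series would converge everywhere to a function of this form. So $\kappa_k(u)\ne0$ for arbitrarily large $k$. For each such $k$, equation (1) gives $s\ge c_kD^{1-1/k}$. ∎

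## C Proof of Lemma 2 and Proposition 3

### C.1 Proof of Lemma 2

Write $K_i^u=k_i(\cdot\mid u)\pi_i$. Set

$$p=1/D,\qquad q=1-p,\qquad\tau=pq^{D-1}/2\ge1/(2eD).$$

**Latent variables.** For $(j,i)\in[D]^2$, let $s_{ji}$ be blank with probability $q$ and otherwise a sample from $\pi_i$, all independently. Call $(s_{ji})_{j\in[D]}$ the *inbox* of $i$. Node $i$ will read its inbox and the variables $s_{il}$ with $l>i$. Each variable is thus read by at most two nodes.

**Tilts.** The function $h_i^u=1+2(k_i(\cdot\mid u)-1)/\tau$ takes values in $[0,2]$, because $4e<18$. It is therefore a probability density relative to $\pi_i$. Define

$$b_i^u(\text{blank})=(1-p/2)/q,\qquad b_i^u(y)=h_i^u(y)/2.$$

Reweighting an inbox entry by $b_i^u$ gives a probability law, which we call its *$u$-tilt*. The tilted entry is non-blank with probability $p/2$, and then has law $h_i^u\pi_i$. Since $0\le b_i^u\le1+1/(2(D-1))$,

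$$0\le B_i^u:=\prod_{l>i}b_l^u(s_{il})\le\sqrt e.$$

**Responses.** Let $A_i=(\pi_i+\delta_y)/2$ if the inbox of $i$ has exactly one non-blank entry $y$, and $A_i=\pi_i$ otherwise. Put

$$F_i=\frac{q^{D-1}(1-p/2)-\mathbf 1\{\text{inbox of }i\text{ is all blank}\}}\tau,\qquad C_i=\int(K_i^u-\pi_i)\,B_i^u\,\Pr(du).$$

Node $i$ samples its output, with private randomness, from

$$\nu_i=A_i+F_iC_i.$$

This is a probability measure. Indeed, $C_i$ has total mass zero, $A_i\ge\pi_i/2$, and $|F_i|\le1/\tau$ gives $|F_iC_i|\le(e^{3/2}/9)\pi_i\le\pi_i/2$. The output is pairwise by construction.

Integrating over the inbox of $i$ gives two identities.

- If no entry is tilted, then $\mathbb EA_i=\pi_i$ and $\mathbb EF_i=1$.
- If exactly one entry is $u$-tilted, then $\mathbb EF_i=0$. That entry is the only non-blank one with probability $\tau$, so $\mathbb EA_i=\pi_i+\frac\tau2(h_i^u-1)\pi_i=K_i^u$.

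**The output law.** Expand according to the first index at which $F_iC_i$ is chosen:

$$\bigotimes_i\nu_i=\bigotimes_iA_i+\sum_i\Big(\bigotimes_{j<i}A_j\Big)\otimes F_iC_i\otimes\Big(\bigotimes_{l>i}\nu_l\Big).$$

In the $i$-th summand, the inboxes of $1,\dots,i$ occur only in $A_1,\dots,A_{i-1},F_i$. Integrating them gives $\pi_1,\dots,\pi_{i-1}$ and $1$.

Now fix $u$ inside $C_i$. The factor $B_i^u$ tilts exactly one entry of each later inbox and leaves all entries independent. The inbox of $i+1$ then occurs only in $\nu_{i+1}$. Integrating it replaces $\nu_{i+1}$ by $K_{i+1}^u$, which involves no later inbox. Repeat for $i+2,\dots,D$. The output law is therefore

$$\int\Big[\bigotimes_i\pi_i+\sum_i\Big(\bigotimes_{j<i}\pi_j\Big)\otimes(K_i^u-\pi_i)\otimes\Big(\bigotimes_{l>i}K_l^u\Big)\Big]\Pr(du)=\int\bigotimes_iK_i^u\,\Pr(du).$$

This is the law of $n$. ∎

### C.2 Proof of Proposition 3

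Take $u=w$, and let $\pi_i$ be the law of $\sigma\epsilon_i$. Then $|\log k_i|\le L/\sigma\le1/(19D)$. Hence $|k_i-1|\le1/(19D-1)\le1/(18D)$, and Lemma 2 applies. ∎

## D Proof of Proposition 4(i)

Constants $C$ depend only on $J,k,\alpha$, and we may assume that $D$ is large. After translating and rescaling, $P$ is the law of $\rho w+\mathcal N(0,3I)$, where $\rho=\sqrt3/\sigma$, $\mathbb Ew=0$ and $|w_i|\le2$. Its Laplace transform is $e^{3|t|^2/2}M(t)$, with $M(t)=\mathbb Ee^{\rho t\cdot w}$. Put

$$\theta=\rho\sqrt D,\qquad\gamma=\max_{2\le j\le J}\rho^jD^{j-1}.$$

Since $\alpha>1-1/J$, both decay as powers of $D$. Fix an integer $m\ge2$ with $D\gamma^m\le\theta^{2k}$ for large $D$.

We use two standard facts (Bargmann, 1961; Janson, 1997). Let $\xi$ and $z$ be standard real and complex Gaussian vectors, with $\mathbb E|z_i|^2=1$.

- **Hermite isometry.** Let $\Phi(t)=\sum_ac_at^a$ have real coefficients and $\mathbb E|\Phi(z)|^2=\sum_ac_a^2\,a!<\infty$. Then $\widehat\Phi=\sum_ac_a\mathrm{He}_a$ satisfies $\mathbb E\widehat\Phi(\xi+t)=\Phi(t)$ and $\mathbb E\widehat\Phi(\xi)^2=\mathbb E|\Phi(z)|^2$. By rescaling, a signed measure with Laplace transform $e^{3|t|^2/2}\Phi(t)$ has a density $h$ with $\int h^2/\varphi\le\mathbb E|\Phi(z)|^2$, where $\varphi$ is the density of $\mathcal N(0,3I)$.
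- **Hypercontractivity.** A polynomial $r$ of degree $d$ in $\xi$ satisfies $\|r\|_m\le(m-1)^{d/2}\|r\|_2$.

### D.1 The Construction

Define the polynomials

$$\Lambda(t)=\sum_{j=2}^J\frac{\kappa_j(\rho t\cdot w)}{j!},\qquad\Delta_l(t)=\Lambda(t_{\le l},0)-\Lambda(t_{<l},0),\qquad\Psi_l=\sum_{a=0}^m\frac{\Delta_l^a}{a!}.$$

Then $\sum_l\Delta_l=\Lambda$. Multilinearity of cumulants and Hölder's inequality give, also for complex $t$,

$$|\Delta_l(t)|\le C\sum_{j=2}^J\rho^j|t_l|\Big(|t_l|+\Big\|\sum_{i<l}t_iw_i\Big\|_{L^J(w)}\Big)^{j-1}.\tag{2}$$

Take independent standard Gaussians $\xi_{jl}$, for $j<l$, and $\eta_l$. Set

$$X_j=\eta_j+D^{-1/2}\sum_{l>j}\xi_{jl}+e_j,$$

where $e_j$ is private Gaussian noise chosen so that $\operatorname{Var}X_j=3$. Then $\operatorname{Var}e_j\ge1$, and the $X_j$ are independent.

Let $\Phi_l(t)=\Psi_l(\sqrt Dt_1,\dots,\sqrt Dt_{l-1},t_l)$ and $r_l=\widehat\Phi_l(\xi_{1l},\dots,\xi_{l-1,l},\eta_l)$. The $r_l$ use disjoint variables. Each integrates to one over $\eta_l$, because $t_l$ divides $\Phi_l-1$.

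Define a signed measure by $Q^*(A)=\mathbb E[\mathbf 1_A(X)\prod_lr_l]$. Tilting by $e^{t\cdot X}$ shifts $\xi_{jl}$ by $t_j/\sqrt D$ and $\eta_l$ by $t_l$. So $Q^*$ has Laplace transform $e^{3|t|^2/2}\prod_l\Psi_l(t)$.

Given $w$, the sum $\sqrt D\sum_{i<l}z_iw_i$ is complex Gaussian with variance at most $4D^2$. By (2), every fixed moment norm of $\Delta_l(\sqrt Dz_{<l},z_l)$ is $O(\gamma)$. The isometry gives $\|r_l-1\|_2\le C\gamma$, and hypercontractivity gives

$$\mathbb E(r_l)_-\le\mathbb E|r_l-1|^m\le C\gamma^m.$$

Let $\tilde r_l$ be $(r_l)_+$ divided by its integral over $\eta_l$. Then $\|\tilde r_l-r_l\|_1\le2\,\mathbb E(r_l)_-$. Define $Q$ as $Q^*$, with $\tilde r_l$ in place of $r_l$.

Under $Q$, node $l$ draws $\eta_l$ from a probability density determined by $(\xi_{jl})_{j<l}$. Only nodes $j$ and $l$ read $\xi_{jl}$, so $Q$ is pairwise, and the $e_j$ supply the stated additive noise. Independence of the factors gives

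$$\|Q-Q^*\|_1\le(1+C\gamma^m)^D-1\le C\theta^{2k}.\tag{3}$$

### D.2 Comparing Laplace Transforms

We claim that

$$\Big\|\prod_l\Psi_l(z)-M(z)\Big\|_{L^2(z)}\le C\theta^k.\tag{4}$$

Put $\lambda=|z|/\sqrt D$, so that $\sum_l|z_l|\le D\lambda$. By (2), $|\Delta_l(z)|\le C\gamma|z_l|\max(1,\lambda)^{J-1}$.

**The region $\lambda>2$.** We have $|\Psi_l|\le(1+|\Delta_l|)^m$. By AM–GM,

$$\Big|\prod_l\Psi_l\Big|\le(1+C\gamma\lambda^J)^{mD}\le\exp(C\gamma^{1/J}D\lambda).$$

Also $|M|\le\exp(2\rho D\lambda)$. Both bounds are $\exp(o(1)|z|^2)$. Since $\mathbb Ee^{|z|^2/2}=2^D$ and $|z|^2>4D$, this region contributes $O(e^{-D})$ to the squared norm.

**The region $\lambda\le2$.** Here $|z\cdot w|\le4D$. For $s\in[0,1]$ this gives

$$|\Lambda(sz)|\le C\sum_{j=2}^J\rho^j\,\mathbb E_w|z\cdot w|^j\le C\gamma V,\qquad V=\mathbb E_w|z\cdot w|^2/D.$$

By Jensen's inequality, $\mathbb Ee^{cV}\le(1-4c)^{-1}$ for $0<c<1/4$. Thus $e^{C\gamma V}$ is bounded in $L^4$.

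We first compare $\prod_l\Psi_l$ with $e^\Lambda$. The remainder of the exponential series gives

$$|\Psi_le^{-\Delta_l}-1|\le\zeta_l:=(C\gamma|z_l|)^{m+1}e^{C\gamma|z_l|}.$$

Hence $|\prod_l\Psi_l-e^\Lambda|\le e^{C\gamma V}\big(\prod_l(1+\zeta_l)-1\big)$. The $\zeta_l$ are independent, so the last factor has $L^4$ norm at most $(1+C\gamma^{m+1})^D-1\le C\theta^{2k}$. By Hölder's inequality, this difference is $O(\theta^{2k})$ in $L^2$ on the region.

We next compare $e^\Lambda$ with $M$. By the cumulant hypothesis, $e^{\Lambda(sz)}$ and $M(sz)$ have the same derivatives at $s=0$ through order $k-1$. Put $Y=\|\rho z\cdot w\|_{L^J(w)}$. For $a\ge1$ we have $|\partial_s^a\Lambda(sz)|\le CY^a(1+Y)^J$. The chain rule gives

$$|\partial_s^ke^{\Lambda(sz)}|\le CY^k(1+Y)^{Jk}e^{C\gamma V},\qquad|\partial_s^kM(sz)|\le\mathbb E_w\big[|\rho z\cdot w|^ke^{|\rho z\cdot w|}\big].$$

Given $w$, the variable $\rho z\cdot w$ is complex Gaussian with variance at most $4\theta^2$. Both right-hand sides are therefore $O(\theta^k)$ in $L^2$. Taylor's theorem completes the proof of (4).

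### D.3 The Hellinger Bound

Let $p,q,q^*$ be the densities of $P,Q,Q^*$. By (4) and the isometry, $\int(p-q^*)^2/\varphi\le C\theta^{2k}$. Since $\mathbb Ew=0$, Jensen's inequality gives $p/\varphi\ge e^{-2\theta^2/3}\ge1/2$. Comparing both $\sqrt p$ and $\sqrt q$ with $\sqrt{q^*_+}$ shows that

$$(\sqrt p-\sqrt q)^2\le2(p-q^*)^2/p+2|q^*-q|.$$

Integrating and using (3) gives $d_H^2(P,Q)\le C\theta^{2k}$. ∎

## E Proof of Proposition 4(ii)

Fix $Q\in\mathcal P_D$ and put $\delta=d_{TV}(P,Q)$. We may assume $\delta\le1/2$. Below, $\mu$ denotes either $P$ or $Q$, and constants do not depend on $D$ or $Q$.

### E.1 Sums of Centred Moments

For fixed $r$, let $\phi_{c,i}$, with $c\le r$ and $i\le D$, be functions bounded by one with $\mathbb E_\mu\phi_{c,i}(n_i)=0$. We claim that

$$\sum_{i_1,\dots,i_r\text{ distinct}}\Big|\mathbb E_\mu\prod_{c=1}^r\phi_{c,i_c}(n_{i_c})\Big|\le C_rD^{r/2}.\tag{5}$$

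Under $P$, the conditional mean of each factor given $w$ is centred and $(1/\sigma)$-Lipschitz in $w_i$. It is thus at most $2/\sigma\le2D^{-1/2}$ in modulus. Conditional independence gives (5).

Under $Q$, let $a^c_{i,N}$ be the coefficients of $\phi_{c,i}(n_i)$ in Lemma 1. It suffices to bound, for each graph $\Gamma$ on $[r]$ without isolated vertices,

$$\sum_{\mathbf i}\prod_ca^c_{i_c,N_c},\qquad N_c=\{i_d:d\in\Gamma(c)\}.$$

Two-colouring a spanning tree of each component splits $[r]$ into classes $I,I'$ such that every vertex has a neighbour in the other class. For fixed $(i_c)_{c\in I}$, the sets $(N_c)_{c\in I}$ contain all remaining indices, so they determine $\mathbf i$ up to $r^r$ choices. Since $\sum_N(a^c_{i,N})^2\le1$,

$$\sum_{\mathbf i}\prod_{c\in I}(a^c_{i_c,N_c})^2\le r^rD^{|I|}.$$

The same holds for $I'$, and Cauchy–Schwarz proves (5).

### E.2 Stability of Cumulants

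Put $y_i=\sin(n_i/\sigma)-\mathbb E_P\sin(n_i/\sigma)$. By (5) with $r=2$, the sum $\sum_i\operatorname{sign}(\mathbb E_Qy_i)\,y_i$ has variance $O(D)$ under both laws. Its mean under $P$ is zero. Since $\delta\le1/2$, Chebyshev's inequality under both laws forces

$$\sum_i|\mathbb E_Qy_i|\le C\sqrt D.$$

It follows that, now allowing repeated indices,

$$\sum_{i_1,\dots,i_r}|\mathbb E_\mu y_{i_1}\cdots y_{i_r}|\le C_rD^{r/2}.\tag{6}$$

To see this, group the tuples by their pattern of equal indices. Split each power $y_i^a$ into its mean and its centred part. By (5), the centred parts contribute a factor $O(\sqrt D)$ each. Summed over $i$, a mean contributes $O(\sqrt D)$ if $a=1$ and $O(D)$ if $a\ge2$. Every factor is thus $O(D^{a/2})$, which proves (6).

For a tuple $B$ of $b$ distinct indices, write $y^B=\prod_{i\in B}y_i$. Let

$$T=\sum_B\operatorname{sign}(\mathbb E_Py^B-\mathbb E_Qy^B)\,y^B.$$

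For even $\ell$, equation (6) gives $\mathbb E_\mu T^\ell\le CD^{b\ell/2}$. Hölder's inequality for the measure $|P-Q|\le P+Q$ then gives

$$\sum_B|\mathbb E_Py^B-\mathbb E_Qy^B|=\int T\,d(P-Q)\le C_{b,\ell}\,D^{b/2}\delta^{1-1/\ell}.\tag{7}$$

A cumulant is a fixed linear combination, over partitions, of products of block moments. Telescope the difference of each product, using (7) for one block and (6) for the others. This yields

$$\sum_{|S|=k}|\kappa_P(y_S)-\kappa_Q(y_S)|\le C_{k,\ell}\,D^{k/2}\delta^{1-1/\ell}.\tag{8}$$

### E.3 The Unmatched Cumulant

We have $\mathbb E_P[\sin(n_i/\sigma)\mid w]=e^{-1/2}\sin(w_i/\sigma)$. Conditional independence gives

$$\kappa_P(y_S)=e^{-k/2}\sigma^{-k}\big(\kappa(w_S)+O(\sigma^{-2})\big).$$

So $|\kappa_P(y_S)|\ge c\sigma^{-k}$ on a fraction $c_0$ of the $k$-sets.

Under $Q$, Proposition 1 and Markov's inequality give $|\kappa_Q(y_S)|\le CD^{1-k}$ outside a fraction $c_0/2$. Since $\alpha<1-1/k$, we have $D^{1-k}=o(\sigma^{-k})$. The left side of (8) is therefore at least $cD^k\sigma^{-k}$, and

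$$\delta^{1-1/\ell}\ge c_\ell\,(D/\sigma^2)^{k/2}.$$

As $\ell$ can be arbitrarily large, the result follows. ∎

## F Uniform Noise

Let $u$ be a fair sign and the noise uniform on $[-\sigma,\sigma]$, with $\sigma\ge1$. The events $E_i^\pm=\{\pm n_i>\sigma-1\}$ have probability $1/(2\sigma)$ and force $u=\pm1$. Thus $E_i^+\cap E_j^-$ is null.

Suppose that $n$ is pairwise, and let $p_{ij}^\pm$ be the probability that $\Pr(E_i^\pm\mid u_{ij})>0$. Given $u_{ij}$, the variables $n_i$ and $n_j$ are independent. Hence $p_{ij}^++p_{ji}^-\le1$, and so $p_{ij}^+p_{ji}^-\le1/4$.

Almost surely on $E_i^\pm$, we have $\Pr(E_i^\pm\mid u_{ij})>0$ for every $j$. Independence of the latent variables gives $\Pr(E_i^\pm)\le\prod_{j\ne i}p_{ij}^\pm$. Multiplying over $i$ and both signs yields $(2\sigma)^{-2D}\le4^{-D(D-1)}$, that is, $\sigma\ge2^{D-2}$. ∎
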